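\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Riid}{\mathcal{R}^{\mathsf{iid}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Gb}{\overline{G}}

\begin{document}

\begin{center}
{\bf\LARGE The price of many worlds:\\[3pt] Robust model selection under bandit feedback}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to logarithmic factors, how well a $K$-armed contextual bandit algorithm can adapt at once to the order of a tree expert and to the presence of stochastic structure. Prescribe a target regret for every order and every gap, and an adversarial target for every order. We show that one algorithm can meet all of these targets if and only if they satisfy two explicit inequalities. In particular, an algorithm that is minimax optimal at every order can have regret $\Ot((K^2T/\Delta)^{1/3})$ on low-order stochastic data with gap $\Delta$, and in a deep hierarchy no such algorithm does better. The characterization also shows that robustness is free: the guarantees of any model selection algorithm on iid data can be kept while extending its worst-case guarantees to an oblivious adversary.
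\end{abstract}

\section{Introduction}

An online learner rarely knows how complex its benchmark should be, or whether its data are stochastic. Muthukumar, Ray, Sahai and Bartlett~\cite{MRSB} showed that with full information it needs to know neither. Their benchmarks are \emph{tree experts} of order $d\le D$, which are arbitrary functions of the last $d$ bits of a context. Their algorithm has regret $\Oh(2^d\sqrt T)$ against order $d$ on every sequence. On stochastic data of order $d$, its regret does not grow with the horizon $T$ and is nearly linear in $D$. They proposed the extension to contextual bandits as a direction for future work.

Bandit feedback changes the problem, because checking a model now costs regret. A learner that trusts a simple model can discover a better, more complex one only by playing arms that it believes to be bad. Some price is known to be unavoidable~\cite{Pac20,PDG,MZ}. Existing algorithms pay with a suboptimal adversarial rate and a stochastic rate that depends on the size of the \emph{largest} model, here $2^D$. This paper determines what the price is.

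\paragraph{Our contributions}
A \emph{world} is a pair $(d,\Delta)$. For $\Delta>0$ it consists of the instances in which some tree expert of order $d$ beats every other arm by $\Delta$ in mean. For $\Delta=0$ the contexts and losses are chosen by an oblivious adversary, and the benchmark has order $d$.

\medskip\noindent\textbf{Main theorem (informal):}
\emph{Up to factors polylogarithmic in $T$, one algorithm can attain the monotone regret target $F(d,\Delta)$ in all worlds simultaneously if and only if, for all $d$ and $\Delta$,}
\[
F(d,\Delta)\ \ge\ \min\Big\{\frac{K2^d}{\Delta},\sqrt{K2^dT}\Big\}
\qquad\text{and}\qquad
F(0,\Delta)\ \ge\ \min\Big\{\frac{K2^d}{\Delta},\frac{KT}{F(d,\Delta)}\Big\}.
\]

The first inequality says that one cannot beat an oracle that is told the world. The second accounts for the entire cost of not being told. Necessity follows from standard changes of measure, and our main work is to prove sufficiency. Three consequences follow.
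\begin{itemize}
\item \emph{A cube-root law.} Subject to adversarial regret $\Ot(\sqrt{K2^dT})$ at every order, the optimal regret on low-order stochastic data is $\widetilde\Theta(\min\{K2^D/\Delta,(K^2T/\Delta)^{1/3}\})$.
\item \emph{An oracle inequality.} One algorithm matches the oracle in every world up to logarithmic factors and an additive $\sqrt{KT}$. The additive term is necessary.
\item \emph{Robustness is free.} The achievable targets are the same whether the data are iid or not.
\end{itemize}

\paragraph{Related work}
For a single bandit problem, best-of-both-worlds guarantees go back to Bubeck and Slivkins~\cite{BS}; see also~\cite{AC,ZS}. For model selection, corralling~\cite{ALNS} gives tree experts the adversarial rate $\Ot(2^d\sqrt{KT})$. Foster, Krishnamurthy and Luo~\cite{FKL} asked for rates $T^\theta(\text{complexity})^{1-\theta}$. Marinov and Zimmert~\cite{MZ} ruled these out for general policy classes and found the worst-case Pareto frontier. Their lower bound for adaptive adversaries applies to tree experts when $K\ge3$, so our restriction to oblivious adversaries is necessary.

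The closest work in its goal is that of Pacchiano, Dann and Gentile~\cite{PDG}, who treat more general nested classes. They obtain the corralling rate in the adversarial case, and a logarithmic stochastic bound that is polynomial in the complexity of the largest model. They, and earlier~\cite{Pac20}, show that the oracle's logarithmic rate is unattainable in general. Chatterji, Muthukumar and Bartlett~\cite{CMB} avoid this obstruction for linear models under distributional assumptions on the contexts, and ask about the limits in adversarial settings. To our knowledge, the joint frontier over orders, gaps and adversarial data had not been determined.

The closest work in technique is that of Zhang~\cite{Zhang}, who, after a first step by Qian and Wei~\cite{QW}, obtained near-optimal switching regret against an oblivious adversary without knowing the number of switches. The second phase of our algorithm uses Zhang's architecture: a main learner is insulated from randomized local tests, and its learning rate doubles once the tests have earned enough to pay for it. The purely adversarial part of our analysis adapts that idea from time intervals to contexts. The gap-dependent guarantees need further ingredients, including the whole first phase, which operates below the $\sqrt{KT}$ scale. That phase follows the test-then-switch pattern of~\cite{BS,AC}, and tests launched at random scales appear in non-stationary bandits~\cite{AGO,WL}. The lower bounds use arguments in the style of~\cite{ACFS,Lat}.

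\section{Problem statement}

There are $K\ge2$ arms, $T$ rounds and a maximum order $D$. We assume $K2^D\le T$, since higher orders have linear minimax regret. In round $t$ the learner sees $X_t\in\{0,1\}^D$, plays $A_t\in[K]$, and observes only its own loss $\ell_t(A_t)$. The contexts form an arbitrary fixed sequence. The vectors $\ell_t\in[0,1]^K$ are independent across rounds, with arbitrary means $\mu_t$. This includes every deterministic loss sequence.

Let $X_t(d)$ denote the last $d$ bits of $X_t$. A tree expert of order $d$ is a map $f:\{0,1\}^d\to[K]$. Given $f$, we write
\[
u_t:=f(X_t(d)),\qquad r_t(a):=\mu_t(a)-\mu_t(u_t),
\]
so that the expected regret against $f$ is $\EE\sum_t r_t(A_t)$.

A \emph{level-$h$ cell} is the set of rounds sharing one value of $X_t(h)$. Cutting each such cell, in time order, into groups of $n_h:=\lceil T/2^h\rceil$ rounds (the last possibly shorter) gives the \emph{level-$h$ blocks}. There are at most $2^{h+1}$ of these. Cells and blocks are labeled by their level. Throughout, $L:=\lceil1000\ln T\rceil\ge694$, and $\Ot$ hides powers of $L$.

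\subsection{Adaptive regret minimization and \alg{ManyWorlds}}

We use two standard subroutines. The first is a version of the specialists algorithm~\cite{FSSW} with implicit exploration~\cite{Neu}. The second is a version of successive elimination~\cite{EMM}.

\begin{definition}[\alg{Specialists}$(\eta)$]
Every specialist starts with weight one. In each round a nonempty set of specialists is awake, and each of them recommends an arm. Let $p(a)$ be the fraction of awake weight recommending $a$. Draw $a\sim p$ and observe its loss $\ell$. Multiply the weights of the awake specialists recommending $a$ by $p(a)/(p(a)+\eta\ell)$. Then rescale the awake weights to restore their total.
\end{definition}

\begin{definition}[\alg{Eliminate}]
All arms start active, and a clock $\tau$ starts at zero. Play uniformly among the $k$ active arms, and add $1/k$ to $\tau$ if $k\ge2$. Let $\Lambda(a)$ be the sum of the losses observed from arm $a$. After each round, deactivate every $a$ with
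\[
\Lambda(a)-\min_{a'\text{ active}}\Lambda(a')>w(\tau):=5\sqrt{L(\tau+L)}.
\]
Let $\tau_a$ be the clock when $a$ was deactivated, or the current clock if $a$ is active. The \emph{meter} is $\Gamma:=\sum_a\sqrt{\tau_a}/(16\sqrt L)$. It is observable and grows by at most $K$ per round.
\end{definition}

The main algorithm is parametrized by \emph{budgets} $c_0,\dots,c_D\in[K,\sqrt{KT}]$, and we set $B_h:=KT/c_h$. Roughly, it spends at most $c_h$ on checking order $h$, and notices when its regret against that order exceeds $B_h$.

\begin{definition}[\alg{Audit}]\label{def:audit}
There are three components.

\emph{The leader} holds a level $j$, initially $D$, and runs one copy of \alg{Eliminate} in each level-$j$ cell. In each round the current cell's copy draws a suggestion $b_t$. An independent fair coin then decides whether this is a \emph{learning round}, in which $b_t$ is played and that copy is updated. When the meters at level $j$ sum to more than $c_j$ and $j>0$, the leader restarts at level $j-1$.

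\emph{The testers.} For every level $h$, level-$h$ cell $g$ and power of two $\alpha\in[1,T]$, select the pair $(g,\alpha)$ independently with probability $\min\{1,\alpha/B_h\}$. A selected pair has one tester for each arm $a$. Round $t$ is \emph{relevant} to this tester if $t\in g$ and $b_t\ne a$. The tester holds a scale $z$, initially $\alpha$, and an estimate $\Yh$, initially zero. On its $n$th relevant round it sets
\[
N:=\text{the least power of two that is at least }\max\{z,n\},\qquad \epsilon:=L^3N/z^2.
\]
If $\epsilon>\epsilon_0:=1/(KL^2)$, it \emph{retires} permanently. Otherwise it \emph{executes} the round:
\begin{enumerate}
\item With probability $\epsilon$, arm $a$ is played and $\ell_t(a)/\epsilon$ is added to $\Yh$. With probability $\epsilon$, arm $b_t$ is played and $\ell_t(b_t)/\epsilon$ is subtracted from $\Yh$.
\item If $\Yh\le z-2\alpha$, the tester \emph{flags} $(g,\alpha)$ and stops. Otherwise, if $\Yh\ge4z$ and $z\le T$, it doubles $z$.
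\end{enumerate}
At most $KL^2/4$ testers execute a round, so the events in step 1 have total probability at most $1/2$. We make them mutually exclusive and disjoint from the learning event. If none occurs, $b_t$ is played.

\emph{The alarm.} A flagged pair $(g,\alpha)$ at level $h$ has weight $\max\{1,\alpha/B_h\}$. The alarm is raised, and \alg{Audit} stops, once the flagged pairs have total weight at least $L^5$.
\end{definition}

\begin{definition}[\alg{Lanes}]\label{def:lanes}
The algorithm runs in epochs with scales $W=\sqrt{KT},2\sqrt{KT},\dots$, and restarts with fresh randomness in each. Put $\omega:=L^3W$. There are $M:=1+2(D+1)^2$ lanes. In each round, every lane $k$ suggests an arm $a_t^k$. Then a lane $J_t$ is drawn uniformly, its suggestion is played, and only that lane learns.
\begin{itemize}
\item Lane $0$, the \emph{anchor}, runs \alg{Specialists}$(W/(KT))$. We write $b_t:=a^0_t$. For each block $g$ and arm $a$ it has a specialist that is awake on $g$ and recommends $a$. For each lane $(h,1,\mathsf E)$ below, it has a specialist that recommends that lane's suggestion and is awake while the lane is open.
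\item The other lanes are the triples $(h,q,\text{type})$ with $0\le h\le D$, $q\in\{1,\frac12,\dots,2^{-D}\}$ and type $\mathsf E$ or $\mathsf S$. Such a lane selects each level-$h$ block independently with probability $q$, and suggests $b_t$ on unselected blocks. On each selected block, type $\mathsf E$ runs a separate copy of \alg{Eliminate}. Type $\mathsf S$ instead runs a separate copy of \alg{Specialists}$((Kn_h)^{-1/2})$, whose $K+1$ specialists recommend the $K$ arms and $b_t$.
\end{itemize}
Open lanes $(h,1,\mathsf E)$ do not use $b_t$, so they suggest first. Let $G_k$ be the total loss observed on lane $0$ in this epoch minus that observed on lane $k$. All lanes start open. Once $G_k<-3\omega$, lane $k$ is \emph{closed} and suggests $b_t$ for the rest of the epoch. The epoch \emph{ends} once some $G_k\ge16M\omega$.
\end{definition}

\begin{definition}
\alg{ManyWorlds}$(c_0,\dots,c_D)$ runs \alg{Audit} until the alarm and \alg{Lanes} afterwards.
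\end{definition}

\subsection{Possible assumptions on the data}

\begin{definition}
For $\Delta\in(0,1/4]$, the world $(d,\Delta)$ consists of all instances and order-$d$ experts such that $r_t(a)\ge\Delta$ for all $t$ and all $a\ne u_t$. The world $(d,0)$ consists of all instances and order-$d$ experts, with no restriction. The \emph{profile} $\RR(d,\Delta)$ of an algorithm is the supremum of its expected regret over the world $(d,\Delta)$.
\end{definition}

The stochastic condition of~\cite{MRSB} is stronger: the pairs $(X_t,\ell_t)$ are iid, and the law of $\ell_t$ given $X_t$ depends only on $X_t(d)$. Let $\Riid(d,\Delta)$ be the supremum of the expected regret over such instances with gap at least $\Delta$. Conditioning on the contexts shows that $\Riid\le\RR$. Both profiles are \emph{monotone}, meaning nondecreasing in $d$ and nonincreasing in $\Delta$. Finally, define
\[
H_d(\Delta):=K2^d/\Delta,\qquad R_d^*(\Delta):=\min\{H_d(\Delta),\sqrt{K2^dT}\},
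\]
with $H_d(0)=\infty$. We omit the argument $\Delta$ when it is fixed.

\section{Main results}

Call a monotone function $F:\{0,\dots,D\}\times[0,1/4]\to(0,\infty)$ \emph{admissible} if, for all $d$ and $\Delta$,
\begin{align}
F(d,\Delta)&\ge R_d^*(\Delta),\label{eq:A1}\\
F(0,\Delta)&\ge\min\{H_d(\Delta),\,KT/F(d,\Delta)\}.\label{eq:A2}
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item For every admissible $F$ there are budgets with which \alg{ManyWorlds} satisfies
\[
\RR(d,\Delta)\le C(\ln T)^8F(d,\Delta)\qquad\text{for all }d\in\{0,\dots,D\}\text{ and }\Delta\in[0,1/4].
\]
\item For every algorithm, the function $2^{14}\,\Riid$ is admissible.
\end{enumerate}
\end{theorem}

The first part rests on the following bound for arbitrary budgets.

\begin{proposition}\label{prop:budget}
\alg{ManyWorlds}$(c_0,\dots,c_D)$ has the following guarantees.
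\begin{enumerate}
\item In every world, $\RR(d,\Delta)=\Oh\big(L^8(R_d^*(\Delta)+KT/c_d)\big)$.
\item If $H_d(\Delta)\le c_d$, then $\RR(d,\Delta)=\Oh(L^6P(\Delta))$, where $P(\Delta):=\max_{h\le D}\min\{H_h(\Delta),c_h\}$.
\end{enumerate}
\end{proposition}

Our first corollary gives the stochastic price of each worst-case rate of the form proposed in~\cite{FKL}. The minimax rate is $\theta=1/2$, for which $Q=(K^2T/\Delta)^{1/3}$.

\begin{corollary}\label{cor:cube}
Fix $\theta\in[1/2,1)$, and for $\Delta\in(0,1/4]$ let $Q:=K\big(T/(K\Delta)\big)^{(1-\theta)/(2-\theta)}$.
\begin{enumerate}
\item One algorithm has $\RR(d,0)=\Ot(T^\theta(K2^d)^{1-\theta})$ for all $d$, and $\RR(d,\Delta)=\Ot(\min\{H_D,Q\})$ for all $(d,\Delta)$ with $H_d\le Q$.
\item If $\kappa\ge1$ and an algorithm has $\Riid(d,0)\le\kappa T^\theta(K2^d)^{1-\theta}$ for all $d$, then $\Riid(0,\Delta)=\Omega(\min\{H_D,Q\}/\kappa)$ for all $\Delta$ with $H_0\le Q$.
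\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:oracle}
One algorithm has $\RR(d,\Delta)=\Ot(R_d^*(\Delta)+\sqrt{KT})$ in all worlds. Conversely, fix $\Delta$ with $H_0\le\sqrt{KT}\le H_D$. If $\Riid(d,\Delta)\le\kappa R_d^*+A$ for all $d$, with $\kappa\ge1$, then $A+\kappa K/\Delta=\Omega(\sqrt{KT}/\kappa)$.
\end{corollary}

\begin{corollary}\label{cor:free}
For every algorithm, with iid profile $\Riid$, there are budgets with which \alg{ManyWorlds} has regret $\Ot(\Riid(d,\Delta))$ in every world $(d,\Delta)$, including the adversarial ones.
\end{corollary}

Complete proofs are in the appendix. The next section explains the ideas.

\section{Proof sketch of Theorem~\ref{thm:main}}

Confirming the best arm in one context costs about $K/\Delta$. A learner with regret $c$ on order-zero data therefore cannot confirm many more than $k=c\Delta/K$ contexts. If there are a constant factor more equally likely contexts than that, a better arm can be hidden in one of them, at a cost of about $\Delta T/k=KT/c$. This gives~\eqref{eq:A2}.

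To match this bound, we must check order $h$ at cost $\min\{H_h,c_h\}$, without knowing $\Delta$, and in a way that an adversary cannot defeat. Comparing the total losses of two algorithms is too coarse, because these totals fluctuate by $\sqrt T$ and $c_h$ may be far smaller. We therefore separate learning from checking.

The leader does the learning. It moves from complex models to simple ones, and abandons a level when that level has used its budget. If $H_d\le c_d$, it never passes below level $d$, so it is never misspecified. Otherwise its suggestions may be arbitrarily bad.

A tester does the checking. It tracks the cumulative disadvantage $Y$ of one arm relative to the leader in one cell, with accuracy proportional to its scale $z$. This requires a sampling rate of about $n/z^2$. While the rate is constant, $Y$ grows by $\Oh(z)$, so the tester's cost is about $n/z$. This quantity has two bounds. It is always at most $|g|/\alpha$. On stochastic data $z$ grows at least like $\Delta n$, so it is also at most about $1/\Delta$. Selecting $(g,\alpha)$ with probability $\alpha/B_h$ makes the first bound sum to $KT/B_h=c_h$, and the second sums to $H_h$.

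The same selection probability makes the flags an estimate of regret. A cell in which the leader has regret about $\alpha$ contributes $\alpha/B_h$ to the expected flagged weight. The alarm therefore sounds once the leader's regret against order $h$ is a polylogarithmic multiple of $B_h$, however that regret is spread over the cells. The only exception is regret hidden in cells whose testers retire, and this is within the oracle rate. The argument needs the leader to be independent of the selection, which is why it never learns from the tests.

After the alarm we can afford an additive $\sqrt{KT}$, and total losses become usable. Suppose the scale $W$ is below the oracle rate $R_d^*$. One lane runs the oracle's algorithm on a fraction $q\approx W/R_d^*$ of the blocks. It costs $\Ot(W)$ and recovers a fraction $q$ of the anchor's regret, so the epoch ends by the time that regret is $\Ot(R_d^*)$. Once $W\ge R_d^*$, the anchor's regret is $\Ot(W)$. As in~\cite{Zhang}, any further doubling is then paid for by the gain that triggered it.

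\section{Illustration}

Let $K$ and $\Delta$ be constants, let $2^D$ be of order $T$, and fix $p\in[0,1/2]$. Take $c_h=\sqrt{KT}$ when $2^h\le(T/K)^p$ and $c_h=K(T/K)^p$ otherwise. Up to logarithmic factors, Proposition~\ref{prop:budget} gives the following rates.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $2^d\le(T/K)^p$ & $2^d>(T/K)^p$\\
\hline
stochastic & $T^p$ & $2^d+T^{1-p}$\\
adversarial & $\sqrt{2^dT}$ & $\sqrt{2^dT}+T^{1-p}$\\
\hline
\end{tabular}
\end{center}
By~\eqref{eq:A2}, the jump from $T^p$ to $T^{1-p}$ is unavoidable. The adversarial row is minimax at every order exactly when $T^{(1+p)/2}\ge T^{1-p}$, that is, when $p\ge1/3$. The choice $p=1/2$ gives the oracle inequality.

\section{Discussion}

\paragraph{Summary of contributions}
With full information, one algorithm adapts to order and to stochasticity at a price that does not grow with the horizon~\cite{MRSB}. With bandit feedback the worlds compete, and~\eqref{eq:A2} is the only constraint that links them. That constraint already holds for iid data, and an oblivious adversary adds no other.

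\paragraph{Future directions}
Our logarithmic factors and constants are large, so the algorithm establishes rates and is not meant for practical use. The sharp logarithmic dependence is open. We also assume a known horizon and bound regret in expectation. It would be interesting to find the frontier for corrupted data, for gaps that vary across contexts, and for hierarchies that are not built from partitions.

\appendix

\section{Main proofs for \alg{ManyWorlds}}

Fix an instance and a comparator in the world $(d,\Delta)$. We use the concentration facts in Appendix~\ref{sec:facts}. Each application fails with probability at most $4e^{-L}\le4T^{-1000}$, and there are fewer than $T^{100}$ applications. \emph{With high probability} (whp) refers to the event that all of them succeed. Its complement contributes $\Oh(1)$ to the expected regret.

We analyze \alg{Audit}, and each epoch of \alg{Lanes}, as though it continued to round $T$ with its stopping rule ignored. The real process agrees with this one until it stops. Procedures that start at a stopping time are analyzed conditionally on the past. The leader's coin and the index $J_t$ are independent of the current suggestions. We may therefore reveal them before the suggestions, as we do when applying Lemmas~\ref{lem:spec} and~\ref{lem:elim} to the rounds in which a subroutine learns, or after them.

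\subsection{The two subroutines}

\begin{lemma}\label{lem:spec}
Run \alg{Specialists}$(\eta)$ with $\eta\le1/2$ and at most $e^L$ specialists, and let $a_s$ be its plays. Fix a specialist that is awake in at most $n$ rounds and recommends $e_s$. Then whp, for all $t$,
\[
\sum_{s\le t,\ \mathrm{awake}}\big(\mu_s(a_s)-\mu_s(e_s)\big)\le4L/\eta+3\eta Kn.
\]
\end{lemma}

\begin{proof}
All sums are over the rounds $s\le t$ in which the specialist is awake. Write $p=p_s(a_s)$ and $\ell=\ell_s(a_s)$. Let $\phi_s=p/(p+\eta\ell)$ if $e_s=a_s$, and $\phi_s=1$ otherwise. The specialist's weight is multiplied by $\phi_s/Z_s$, where $Z_s=1-\eta p\ell/(p+\eta\ell)$. Total weight is conserved, so $\sum(\ln\phi_s-\ln Z_s)\le L$. Also
\[
-\ln Z_s\ge\frac{\eta p\ell}{p+\eta\ell}\ge\eta(\ell-\zeta_s),\qquad\zeta_s:=\frac{\eta}{p+\eta}.
\]
The variable $\zeta_s\in[0,1]$ has conditional mean at most $\eta K$, so $\sum\zeta_s\le2\eta Kn+L$ by Fact~\ref{f:mult}. The conditional mean of $1/\phi_s$ is $1+\eta\mu_s(e_s)\le e^{\eta\mu_s(e_s)}$. Ville's inequality for nonnegative supermartingales therefore gives $-\sum\ln\phi_s\le\eta\sum\mu_s(e_s)+L$. Together,
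\[
\sum\ell_s(a_s)\le\sum\mu_s(e_s)+2L/\eta+2\eta Kn+L.
\]
Finally, $\sum\mu_s(a_s)\le\sum\ell_s(a_s)+\eta n+L/\eta$ by Fact~\ref{f:freed}.
\end{proof}

\begin{lemma}\label{lem:elim}
Let $\Delta>0$, and run \alg{Eliminate} on rounds where $u_s$ is a fixed arm $a^*$. Then whp, at all times,
\[
\Gamma\le K/\Delta,\qquad\sum_s\EE[r_s(a_s)\mid\mathrm{past}]\le256L\Gamma,\qquad\sum_sr_s(a_s)\le513LK/\Delta.
\]
\end{lemma}

\begin{proof}
Let $k_s$ be the number of active arms. For $a\ne a^*$, let $\rho_a$ be the sum of $r_s(a)/k_s$ over the rounds so far in which $a$ was active. While $a$ and $a^*$ are both active, the increments of $\Lambda(a)-\Lambda(a^*)$ lie in $[-1,1]$, with conditional mean $r_s(a)/k_s$ and second moment at most $2/k_s$. Apply Fact~\ref{f:freed} for every power of two $\lambda\in[1/(8T),1/2]$. With $\lambda^*=\sqrt{L/(\tau+L)}$, the value in $(\lambda^*/4,\lambda^*/2]$ gives
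\[
|\Lambda(a)-\Lambda(a^*)-\rho_a|\le2\lambda\tau+L/\lambda\le w(\tau).
\]
Since $\rho_a\ge0$, the arm $a^*$ is never deactivated. Whenever $a$ survives a round, $\rho_a\le2w(\tau)$. Hence $\rho_a\le2w(\tau_a)+1$ at all times. We also have $\Delta\tau_a\le\rho_a\le\tau_a$. Using $\rho_a\le\tau_a$ when $\tau_a\le L$, and the previous bound otherwise, gives $\rho_a\le16\sqrt{L\tau_a}$. It follows that $\sqrt{\tau_a}\le16\sqrt L/\Delta$. The same bound holds for $\tau_{a^*}=\max_{a\ne a^*}\tau_a$. Summing over arms proves the first two claims, and Fact~\ref{f:mult} gives the third.
\end{proof}

\subsection{Exploiting stochasticity: the leader}

In this subsection and the next two, $b_t$ is the leader's suggestion. The sequence $(b_t)_{t\le T}$ depends only on the instance, the losses, the fair coins and the leader's own draws. In particular, it is \emph{independent of which pairs are selected}. When $\Delta>0$, write $\Reg_g:=\sum_{t\in g}r_t(b_t)$ and $\Reg:=\sum_{t\le T}r_t(b_t)$. These are sums of nonnegative terms.

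\begin{lemma}\label{lem:leader}
If $H_d\le c_d$, then whp $\Reg\le L^3P$.
\end{lemma}

\begin{proof}
At levels $j\ge d$ the comparator is constant on cells, so Lemma~\ref{lem:elim} applies to every copy. The meters at such a level sum to at most $H_j$. Since $H_d\le c_d$, the leader never leaves level $d$ if it gets there. At every visited level $j$, the meters therefore sum to at most $\min\{H_j,c_j+K\}\le2P$.

Let $\bar r_t=\EE[r_t(b_t)\mid\text{past}]$, and let $Z$ be the sum of $\bar r_t$ over learning rounds. Lemma~\ref{lem:elim} gives $Z\le512L(D+1)P$. Two applications of Fact~\ref{f:mult} give $\frac12\sum_t\bar r_t\le2Z+4L$ and $\Reg\le2\sum_t\bar r_t+L$. Thus $\Reg\le8Z+17L\le L^3P$, using $D+1\le\log_2T$ and $P\ge K$.
\end{proof}

\subsection{Analysis of one tester}

For a tester $(g,\alpha,a)$, put $y_t:=\mu_t(a)-\mu_t(b_t)$. Let $Y$ be the sum of $y_t$ over the rounds it has executed so far. Its \emph{cost} is the sum of $\epsilon y_t$ over those rounds, with $\epsilon$ the rate used in round $t$. A \emph{stage} is a maximal run of executed rounds with the same $(N,z)$. Both parameters are nondecreasing powers of two in $[1,2T]$, so there are at most $L/100$ stages.

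\begin{lemma}\label{lem:tester}
Whp, every tester has the following properties at all times.
\begin{enumerate}
\item After a round executed with scale $z$, we have $-2\alpha\le Y\le5z$.
\item If it flags, then $Y$ has fallen by at least $\alpha/2$ from some earlier value.
\item Its cost is at most $L^4|g|/\alpha$.
\item If $\Delta>0$, its cost is at most $L^4/\Delta+L\epsilon_0\Reg_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
A stage has at most $N$ rounds. Given the past and $b_t$, the increment of $\Yh$ has mean $y_t$, absolute value at most $1/\epsilon$, and second moment at most $2/\epsilon$. Since $N\ge z$, we have $\epsilon N\ge L$, so $\lambda:=\frac12\sqrt{\epsilon L/N}\le\epsilon/2$. By Fact~\ref{f:freed}, the estimation error accumulated within the stage is at most $3\sqrt{NL/\epsilon}=3z/L$. Summing over stages, after any round executed with scale $z$,
\begin{equation}\label{eq:acc}
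|\Yh-Y|\le z/10.
\end{equation}
In such a round $z\ge L^3$, because $L^3/z\le\epsilon\le1$.

\emph{Part 1.} The claim is clear for the first executed round. For a later one, let $z',Y',\Yh'$ be the scale used in, and the values after, the previous executed round. There was no flag, so $Y'\ge0.9z'-2\alpha$ by~\eqref{eq:acc}, and hence $Y\ge Y'-1\ge-2\alpha$. If $z=2z'$, then $Y\le5z'+1\le5z$ by induction. If $z=z'$, then either $z>T\ge Y$, or $\Yh'<4z$ and $Y\le4.1z+1\le5z$.

\emph{Part 2.} At a flag, $Y\le1.1z-2\alpha$. If $z=\alpha$, this is at least $0.9\alpha$ below the initial value zero. If $z>\alpha$, then when the scale was doubled to $z$ we had $\Yh\ge2z$, and so $Y\ge1.95z$. The fall since then is at least $2\alpha$.

\emph{Part 3.} The rate is constant within a stage. By Part 1, the cost of a stage, or of an initial segment of one, is at most
\begin{equation}\label{eq:stage}
\epsilon(5z+2\alpha)\le7\epsilon z=7L^3N/z.
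\end{equation}
If $N>z$, then $N<2n\le2|g|$, and~\eqref{eq:stage} is at most $14L^3|g|/\alpha$. If $N=z$, the cost is instead at most $\epsilon|g|\le L^3|g|/\alpha$. Sum over stages.

\emph{Part 4.} In a relevant round, $y_t\ge\Delta-2r_t(b_t)$. Indeed, if $b_t=u_t$, then $a\ne u_t$ and $y_t\ge\Delta$. Otherwise $r_t(b_t)\ge\Delta$ and $y_t\ge-r_t(b_t)$. After $n$ executed rounds, therefore,
\[
\Delta n\le Y+2\Reg_g\le5z+2\Reg_g.
\]
In a stage with $z\ge\Reg_g$, this gives $N/z\le\max\{1,2n/z\}\le14/\Delta$, so~\eqref{eq:stage} is at most $98L^3/\Delta$. In a stage with $z<\Reg_g$, it is at most $7\epsilon_0\Reg_g$. Sum over stages.
\end{proof}

\subsection{Ruling out false and late alarms}

\begin{lemma}\label{lem:false}
If $H_d\le c_d$, then whp there is no alarm.
\end{lemma}

\begin{proof}
Since $y_t\ge-r_t(b_t)$, the sum $Y$ can fall by at most $\Reg_g$. By Lemma~\ref{lem:tester}, only pairs with $\alpha\le2\Reg_g$ can be flagged. Condition on the leader's whole sequence, which determines this set of pairs. The selection probability of a level-$h$ pair times its weight equals $\alpha/B_h$. So the selected pairs in the set have expected total weight at most
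\[
\sum_{h=0}^D\frac{4\Reg}{B_h}\le4(D+1)L^3\le L^4,
\]
where we used Lemma~\ref{lem:leader} and $P\le\sqrt{KT}\le B_h$. Each pair either has weight one or is selected with certainty. Applying Fact~\ref{f:mult} to the former kind bounds the total weight by $2L^4+L<L^5$.
\end{proof}

\begin{lemma}\label{lem:late}
In every world, whp, for every $t$ by the end of which no alarm has been raised,
\[
\sum_{s\le t}r_s(b_s)\le24L^5B_d+L^6R_d^*.
\]
\end{lemma}

\begin{proof}
Fix $t$; we take a union bound over $t$ at the end. For a level-$d$ cell $g$, put
\[
E_g:=\sum_{s\in g,\,s\le t}r_s(b_s),\qquad m_g:=|\{s\in g:s\le t,\ b_s\ne u_s\}|.
\]
Then $E_g\le m_g$. Call $g$ \emph{heavy} if $E_g>L^3\sqrt{Km_g}$. For a heavy cell, let $\alpha_g$ be the power of two in $[E_g/4,E_g/2)$. It satisfies $1\le\alpha_g\le m_g$.

Suppose $(g,\alpha_g)$ is selected, and consider its tester for the comparator's arm on $g$. This tester has $m_g$ relevant rounds up to time $t$. It does not retire in any of them, since
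\[
\epsilon\le L^3\max\Big\{\frac1z,\frac{2m_g}{z^2}\Big\}\le\frac{2L^3m_g}{\alpha_g^2}\le\frac{32L^3m_g}{E_g^2}<\frac{32}{KL^3}\le\epsilon_0.
\]
If it executed all of them, it would reach $Y=-E_g<-2\alpha_g$, contradicting Lemma~\ref{lem:tester}. Hence it has flagged by time $t$.

The heavy cells and their values $\alpha_g$ are determined by the leader's sequence. Condition on that sequence, and let $S$ be the total weight of the selected pairs $(g,\alpha_g)$ with $g$ heavy. As in the previous proof, Fact~\ref{f:mult} gives $\sum_{g\text{ heavy}}\alpha_g/B_d\le2S+4L$. If there has been no alarm, then $S<L^5$, and so $\sum_{g\text{ heavy}}E_g\le12L^5B_d$.

Put $x:=\sum_{s\le t}r_s(b_s)$ and $m:=\sum_gm_g$. Applying Cauchy--Schwarz to the remaining cells gives
\[
x\le12L^5B_d+L^3\sqrt{K2^dm}.
\]
Since $m\le T$, the last term is at most $L^3\sqrt{K2^dT}$. If $\Delta>0$, then also $m\le x/\Delta$, so that term is at most $L^3\sqrt{H_dx}\le(x+L^6H_d)/2$. The two bounds together prove the lemma.
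\end{proof}

\subsection{Analysis after the alarm}

\begin{lemma}\label{lem:lanes}
Started in any round, \alg{Lanes} has expected regret $\Oh(L^8(R_d^*+\sqrt{KT}))$ on the remaining rounds.
\end{lemma}

\begin{proof}
An epoch can end only if $16M\omega\le T$. Hence $W\le T$ in every epoch, and all learning rates are at most $1/2$. Let $V$ be the smallest number $2^j\sqrt{KT}$, $j\ge0$, that is at least $R_d^*$. Then $V\le2R_d^*+\sqrt{KT}$ and $V\le2^D\sqrt{KT}$. Put
\[
\nu:=R_d^*/2^d=\min\{K/\Delta,\sqrt{KT/2^d}\}\le\sqrt{KT}.
\]
The \emph{right type} is $\mathsf E$ if $H_d<\sqrt{K2^dT}$, and $\mathsf S$ otherwise.

\emph{Step 1: bounds for any epoch.} Sums run from the start of the epoch to a time $t$, and all bounds hold whp for all $t$. For a set $I$ of rounds, define
\[
R_k(I):=\sum_{s\in I}\Ind[J_s=k]\,r_s(b_s),\qquad\Gb_k:=\sum_s\Ind[J_s=k]\big(r_s(b_s)-r_s(a_s^k)\big).
\]
Write $R_k$ when $I$ is the set of all rounds. The three processes
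\begin{equation}\label{eq:azuma}
G_k-\Gb_k,\qquad R_k(I)-R_0(I),\qquad\sum_s(\Ind[J_s=0]-\Ind[J_s=k])\,r_s(a_s^k)
\end{equation}
are martingales with increments bounded by two, because $J_s$ is uniform given the suggestions. By Fact~\ref{f:azuma}, each is at most $\sigma:=LW$ in absolute value, for every $k$ and for $I$ a block or the set of all rounds.

The closing rule now gives $\Gb_k\ge-3\omega-1-\sigma\ge-4\omega$, since $\Gb_k$ is constant after lane $k$ closes. A lane that ends the epoch has $\Gb_k\ge15M\omega$. The regret of the epoch is therefore
\begin{equation}\label{eq:epoch}
\sum_sr_s(A_s)=\sum_k(R_k-\Gb_k)\le M(R_0+\sigma)+4M\omega-15M\omega\,\Ind[\text{the epoch ends}].
\end{equation}
The comparator is constant on each level-$d$ block $g$. Lemma~\ref{lem:spec} for the anchor and~\eqref{eq:azuma} give
\begin{equation}\label{eq:cap}
R_0(g)\le4LKT/W+3W|g|/T\le5LW,\qquad R_k(g)\le6LW.
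\end{equation}

Let $k$ be a level-$d$ lane of the right type. While it is open, each block $g$ that it selects contributes at least
\begin{equation}\label{eq:block}
\max\{R_k(g),0\}-L^2\nu
\end{equation}
to $\Gb_k$, and the other blocks contribute zero. For type $\mathsf S$, this holds because Lemma~\ref{lem:spec} bounds the regret against both $u_s$ and $b_s$ by $(4L+3)\sqrt{Kn_d}\le L^2\nu$. For type $\mathsf E$, Lemma~\ref{lem:elim} bounds the regret against $u_s$ by $513L\nu\le L^2\nu$, and $R_k(g)\ge0$.

\emph{Step 2: epochs with $W<V$.} Let $k$ be the level-$d$ lane of the right type with $q=W/V$, and let $\xi_g$ indicate that it selects $g$. By Fact~\ref{f:mult} it selects at most $4q2^d+L$ blocks. Since $q2^d\nu\le W$ and $\nu\le W$, summing~\eqref{eq:block} shows that while the lane is open,
\[
\Gb_k\ge\sum_g\xi_g\max\{R_k(g),0\}-2\omega.
\]
In particular $G_k\ge-2\omega-\sigma\ge-3\omega$, so the lane never closes. Up to and including the last round of the epoch, $G_k\le16M\omega+1$. At those times, therefore, $\sum_g\xi_g\max\{R_k(g),0\}\le19M\omega$.

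Condition on the losses, the indices $J_s$, and the random draws of the anchor and of the lanes $(h,1,\mathsf E)$. These determine the anchor's whole sequence, and hence every $R_k(g)$. Because $q<1$, the $\xi_g$ remain independent Bernoulli$(q)$ variables. Let $Z_g$ be $R_k(g)$ clipped to $[0,6LW]$. By~\eqref{eq:cap}, whp $Z_g=\max\{R_k(g),0\}$. Fact~\ref{f:mult} and a union bound over $t$ give, throughout the epoch,
\[
qR_k\le q\sum_gZ_g\le2\sum_g\xi_gZ_g+24L^2W\le39M\omega.
\]
Hence $R_0+\sigma\le R_k+2\sigma\le40ML^3V$. By~\eqref{eq:epoch}, the epoch has regret at most $44M^2L^3V$. There are at most $D$ such epochs.

\emph{Step 3: epochs with $W\ge V$.} We claim that $R_0+\sigma\le\omega$. If the right type is $\mathsf S$, then $W^2\ge K2^dT$. Summing~\eqref{eq:cap} over the level-$d$ blocks gives $R_0\le8LW+3W$.

If the right type is $\mathsf E$, take $k=(d,1,\mathsf E)$. While this lane is open, Lemma~\ref{lem:elim} gives
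\[
\sum_s\Ind[J_s=k]\,r_s(a_s^k)\le2^{d+1}L^2\nu\le2L^2W.
\]
As $R_k\ge0$, we get $G_k\ge-2L^2W-\sigma$, so the lane never closes. By~\eqref{eq:azuma}, its suggestions have regret at most $2L^2W+\sigma$ on the rounds of lane $0$. The anchor has regret at most $5LW$ against the corresponding specialist. Thus $R_0\le2L^2W+6LW$, and the claim holds in both cases.

By~\eqref{eq:epoch}, such an epoch has regret at most $5M\omega$, and at most $-10M\omega$ if it ends. Since $\omega$ doubles, the negative regret of the next-to-last epoch cancels the bound for the last one. So the epochs with $W\ge V$ have total regret at most zero if there are two or more, and at most $5ML^3V$ if there is one.

Altogether, the regret is whp at most $(44DM^2+5M)L^3V=\Oh(L^8V)$.
\end{proof}

\subsection{Combining the phases: Proposition~\ref{prop:budget} and Theorem~\ref{thm:main}, part 1}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
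Let $T_0$ be the round of the alarm, or $T$ if there is none. Let $C_h$ be the total cost of the level-$h$ testers up to $T_0$. During \alg{Audit}, the mean of $r_t(A_t)$ given the past and $b_t$ is $r_t(b_t)$ plus the sum of $\epsilon y_t$ over the executing testers. Hence
\begin{equation}\label{eq:decomp}
\EE\sum_{t\le T_0}r_t(A_t)=\EE\sum_{t\le T_0}r_t(b_t)+\sum_{h=0}^D\EE C_h.
\end{equation}
There are at most $L$ values of $\alpha$, so Part 3 of Lemma~\ref{lem:tester} gives
\begin{equation}\label{eq:cost}
\EE C_h\le\sum_\alpha\sum_g\frac{\alpha}{B_h}\cdot K\cdot\frac{L^4|g|}{\alpha}+\Oh(1)\le L^5c_h+\Oh(1).
\end{equation}
Note that $c_h\le\sqrt{KT}\le B_d$. The first claim now follows from~\eqref{eq:decomp}, \eqref{eq:cost}, Lemma~\ref{lem:late} at time $T_0-1$, and Lemma~\ref{lem:lanes}.

Suppose that $H_d\le c_d$. By Lemmas~\ref{lem:leader} and~\ref{lem:false}, whp $\Reg\le L^3P$ and there is no alarm. Summing Part 4 of Lemma~\ref{lem:tester} over arms, values of $\alpha$ and level-$h$ cells gives $C_h\le L^5H_h+\Reg$ whp. Together with~\eqref{eq:cost},
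\[
\EE C_h\le L^5\min\{H_h,c_h\}+L^3P+\Oh(1)=\Oh(L^5P).
\]
Substituting into~\eqref{eq:decomp} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Given an admissible $F$, define
\[
\mathcal D_h:=\{\Delta\in[0,1/4]:H_h(\Delta)>F(0,\Delta)\},\qquad c_h:=\min\Big\{\sqrt{KT},\ \inf_{\Delta\in\mathcal D_h}F(0,\Delta)\Big\}.
\]
By~\eqref{eq:A1}, $c_h\ge K$. For every $h$ and $\Delta$, either $H_h(\Delta)\le F(0,\Delta)$ or $c_h\le F(0,\Delta)$. Hence $P(\Delta)\le F(0,\Delta)\le F(d,\Delta)$. This settles all worlds with $H_d(\Delta)\le c_d$, by the second claim of Proposition~\ref{prop:budget}.

Now suppose $H_d(\Delta)>c_d$, which includes $\Delta=0$. By the first claim and~\eqref{eq:A1}, it suffices to show $KT/c_d\le2F(d,\Delta)$. If $c_d=\sqrt{KT}$, then $KT/c_d=\sqrt{KT}\le R_d^*(\Delta)\le F(d,\Delta)$.

Otherwise, choose $\Delta'\in\mathcal D_d$ with $F(0,\Delta')<\min\{2c_d,H_d(\Delta)\}$, and put $\Delta''=\max\{\Delta,\Delta'\}$. Then $\Delta''\in\mathcal D_d$, because if $\Delta>\Delta'$ then $F(0,\Delta)\le F(0,\Delta')<H_d(\Delta)$. Monotonicity and~\eqref{eq:A2} at $\Delta''$ give
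\[
F(d,\Delta)\ge F(d,\Delta'')\ge\frac{KT}{F(0,\Delta'')}\ge\frac{KT}{2c_d}.\qedhere
\]
\end{proof}

\section{Lower bounds: Theorem~\ref{thm:main}, part 2}

All instances below have independent Bernoulli losses. We use Pinsker's inequality and the chain rule for the KL divergence between two laws of the learner's history. Since $X_t$ is independent of the history, the probability of playing an arm given $X_t$ differs between two instances by at most the total variation distance between those laws. The next two lemmas together show that $2^{14}\Riid$ is admissible.

\begin{lemma}\label{lem:lb1}
Every algorithm has $\Riid(d,\Delta)\ge R_d^*(\Delta)/128$.
\end{lemma}

\begin{proof}
Let $\gamma=\max\{\Delta,\sqrt{K2^d/(32T)}\}\le1/4$ and $T'=\lceil K2^d/(32\gamma^2)\rceil\le T$. Take uniform contexts and a uniformly random expert $f$ of order $d$. The arm $f(X_t(d))$ has mean loss $1/2-\gamma$, and the others have mean $1/2$.

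Fix $t\le T'$, a suffix $x\in\{0,1\}^d$, and the values of $f$ away from $x$. Compare with the instance in which all arms have mean $1/2$ at $x$. We have $\mathrm{kl}(1/2,1/2-\gamma)\le4\gamma^2$. Averaged over $f(x)$, the divergence between the histories before round $t$ is thus at most $4\gamma^2(t-1)/(K2^d)\le1/8$. The average total variation distance is at most $1/4$. Given $X_t(d)=x$, the learner therefore plays $f(x)$ with probability at most $1/K+1/4\le3/4$. Its average regret is at least $\gamma T'/4\ge K2^d/(128\gamma)\ge R_d^*/128$.
\end{proof}

\begin{lemma}\label{lem:lb2}
Every algorithm has $\Riid(0,\Delta)\ge2^{-14}\min\{H_d(\Delta),KT/\Riid(d,\Delta)\}$.
\end{lemma}

\begin{proof}
Write $R=\Riid(0,\Delta)$ and $R'=\Riid(d,\Delta)\ge R$. If $R\ge\sqrt{KT}/128$, then $RR'\ge2^{-14}KT$ and we are done. Otherwise, Lemma~\ref{lem:lb1} forces $\Delta>\sqrt{K/T}$ and $R\ge K/(128\Delta)$. In particular, $R\le\Delta T/2$, and
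\[
k:=\Big\lceil\frac{512\Delta R}{K-1}\Big\rceil\le\frac{1280\Delta R}{K}.
\]
If $k>2^d$, then $R\ge H_d/1280$ and we are done again.

Otherwise, let the contexts be uniform on $k$ points with distinct length-$d$ suffixes. In the null instance, arm $1$ has mean $1/2$ and all other arms have mean $1/2+\Delta$. This instance has order zero, so the regret on it is at most $R$. Hence, for some context $x$ and arm $a\ne1$, the number $N_{x,a}$ of plays of $a$ at $x$ satisfies
\[
\EE_0N_{x,a}\le\frac{R}{\Delta(K-1)k}\le\min\Big\{\frac1{512\Delta^2},\frac{T}{2k}\Big\}.
\]
Form the alternative by lowering the mean of $a$ at $x$ to $1/2-\Delta$. It has order at most $d$ and gap at least $\Delta$. Since $\mathrm{kl}(1/2+\Delta,1/2-\Delta)\le16\Delta^2$, the divergence between the histories is at most $1/32$, and their total variation distance is at most $1/8$. Under the alternative, then,
\[
\EE_1N_{x,a}\le\frac{T}{2k}+\frac{T}{8k},\qquad\text{so}\qquad R'\ge\frac{3\Delta T}{8k}\ge\frac{3KT}{10240\,R}.\qedhere
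\]
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Take $c_h=K(T/(K2^h))^{1-\theta}\in[K,\sqrt{KT}]$, so that $B_h=T^\theta(K2^h)^{1-\theta}\ge\sqrt{K2^hT}$. For every $h$,
\[
Q=H_h^{(1-\theta)/(2-\theta)}\,c_h^{1/(2-\theta)}
\]
is a weighted geometric mean of $H_h$ and $c_h$. Hence $P\le\min\{H_D,Q\}$, and $H_h\le Q$ is equivalent to $H_h\le c_h$. Part 1 follows from Proposition~\ref{prop:budget}.

For part 2, take the largest $h\le D$ with $H_h\le Q$. Then $c_h\ge H_h\ge\frac12\min\{H_D,Q\}$. Since $\Riid(h,\Delta)\le\kappa B_h$, Lemma~\ref{lem:lb2} gives $\Riid(0,\Delta)\ge2^{-14}\min\{H_h,c_h/\kappa\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
For the upper bound take every $c_h=\sqrt{KT}$. For the converse we may assume $A\le\sqrt{KT}$. Choose $d$ with $\sqrt{KT}\le H_d\le2\sqrt{KT}$, so that $\Riid(d,\Delta)\le3\kappa\sqrt{KT}$. By Lemma~\ref{lem:lb2}, $\kappa K/\Delta+A\ge\Riid(0,\Delta)\ge2^{-14}\sqrt{KT}/(3\kappa)$.
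\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Apply part 1 of Theorem~\ref{thm:main} to $F=2^{14}\Riid$, which is admissible by part 2.
\end{proof}

\section{Supplementary concentration facts}\label{sec:facts}

Write $\EE_s$ for expectation conditional on the past. Each conclusion holds simultaneously for all partial sums, with probability at least $1-4e^{-L}$.

\begin{fact}[Freedman]\label{f:freed}
If $Z_s$ are martingale differences with $|Z_s|\le1/\lambda$, then $|\sum Z_s|\le\lambda\sum\EE_sZ_s^2+L/\lambda$.
\end{fact}

This follows from Ville's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$.

\begin{fact}\label{f:mult}
If $Z_s\in[0,b]$ are adapted, then $\sum Z_s\le2\sum\EE_sZ_s+bL$ and $\sum\EE_sZ_s\le2\sum Z_s+4bL$.
\end{fact}

To see this, apply Fact~\ref{f:freed} to $Z_s-\EE_sZ_s$ with $\lambda=1/b$ and with $\lambda=1/(2b)$, and bound the conditional variance by $b\,\EE_sZ_s$.

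\begin{fact}[Azuma--Hoeffding]\label{f:azuma}
If $Z_1,\dots,Z_T$ are martingale differences with $|Z_s|\le2$, then $|\sum Z_s|\le\sqrt{8TL}\le L\sqrt{KT}$.
\end{fact}

\end{document}
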